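# A Short Proof of the Regularization Theorem for the Prox-Regular Sweeping Process

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Thibault's theorem on the sweeping process driven by uniformly prox-regular closed sets $C(t)$ of a Hilbert space. When $C(\cdot)$ is Lipschitzian for the Hausdorff distance, the solutions of the regularized differential equations converge uniformly to the unique solution of the process. When $C(\cdot)$ is only absolutely continuous, existence follows by a change of time, and the solution is again unique. One inequality, read off from an exterior ball, gives the regularity of the vector field, the Cauchy estimate and the identification of the limit. The proof uses no weak compactness, no convergence of velocities and no subdifferential calculus.

**Keywords** Sweeping process · Prox-regular set · Regularization · Exterior ball · Integral solution

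**Mathematics Subject Classifications (2020)** Primary 34A60 · 49J52 · Secondary 34G25 · 49J53

## 1 Introduction

Let $H$ be a real Hilbert space, let $I:=[T_0,T]$ with $T_0<T$, and let $C(t)$, $t\in I$, be nonempty closed subsets of $H$. We study the sweeping process

$$
(E)\quad\begin{cases}\dot u(t)\in -N_{C(t)}(u(t))\\ u(T_0)=a\in C(T_0),\end{cases}
$$

where $N_{C(t)}(\cdot)$ is the Mordukhovich normal cone [13]. By a solution we mean an absolutely continuous mapping $u:I\to H$ that starts at $a$, satisfies $u(t)\in C(t)$ for every $t$, and satisfies the inclusion almost everywhere. The problem and its theory for convex sets are due to Moreau [14, 15]. For uniformly prox-regular sets, existence and uniqueness were first obtained by time discretization (see [4, 7, 8]).

Moreau's other method [14] replaces $(E)$ by the differential equations

$$
(E_\lambda)\quad\begin{cases}\dot u_\lambda(t)=-\dfrac1{2\lambda}\nabla d^2_{C(t)}(u_\lambda(t))\\ u_\lambda(T_0)=a,\end{cases}\qquad \lambda>0.
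$$

Thibault [21] proved that this method still works for $\rho$-prox-regular sets moving in a Lipschitzian way, and deduced the well-posedness of $(E)$ for absolutely continuous motions. The regularization has since been developed in several directions [10, 11, 12, 16, 18, 20].

Much of the work in [21] goes into showing that the uniform limit of $(u_\lambda)$ solves $(E)$. That step uses a subdifferential estimate from [4], a weakly convergent sequence of velocities, Mazur's lemma, and a further subsequence converging almost everywhere. The treatment of more general sets in [18] also relies on weak compactness of the velocities. Another route is through integral formulations of $(E)$. A Kurzweil integral formulation is used in [11] for translates of a set with an interior cone condition. In [9], Garrido and Vilches give an integral formulation that is stable under uniform limits. Their inequality contains the velocity and is tested against continuous selections of $C(\cdot)$, so it requires an extension property for such selections.

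Our aim is to prove the whole theorem of [21] without these tools. We test the equation against a *constant* point $y$. The velocity then enters only through the derivative of $\|u_\lambda(t)-y\|^2$, and integration leaves an inequality between positions. This inequality passes to uniform limits and through changes of time, and one differentiation turns it into $(E)$. It comes from an exterior ball estimate (Lemma 3.1), which also gives the Cauchy property and the regularity of the projection in time and space. The bound on the velocities needs only the triangle inequality, in place of the differentiation lemma [21, Lemma 3.1].

The use of constant test points is borrowed from Bénilan's integral solutions [2], which underlie the evolution variational inequalities of [1]; see also [5]. Estimates of the type of Lemma 3.1 are known (see [4, 17]), as is the continuous dependence of the projection on the set (see [3]). The differential inequality for the distance to $C(t)$ and the plan of proving a Cauchy estimate come from [21]. The change of time is Moreau's [14], and the uniqueness argument is the usual one (see [8]). Our contribution is to combine these ideas into a short argument in which every needed estimate is proved.

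## 2 Preliminaries and Statement of the Main Result

Let $S\subset H$ be nonempty and closed, and write $d_S(x)$ or $d(x,S)$ for the distance from $x$ to $S$. A vector $\zeta$ is a *Fréchet normal* to $S$ at $p\in S$ if, for each $\varepsilon>0$, one has $\langle\zeta,q-p\rangle\le\varepsilon\|q-p\|$ for all $q\in S$ near $p$. The cone $N_S(p)$ consists of the weak limits of sequences of Fréchet normals at points $p_n\in S$ with $p_n\to p$. In particular, for $p\in S$ and any real $c\ge0$,

$$
\langle\zeta,q-p\rangle\le c\|q-p\|^2\ \text{ for all }q\in S\quad\Longrightarrow\quad\zeta\in N_S(p).\tag{2.1}
$$

If $p$ is a nearest point of $x$ in $S$, expanding $\|x-p\|^2\le\|x-q\|^2$ shows that (2.1) applies with $\zeta=x-p$ and $c=1/2$. Hence $x-p\in N_S(p)$.

Let $\rho\in\,]0,+\infty]$, with the convention $1/\infty=0$. The set $S$ is *$\rho$-prox-regular* if each point $x$ of $U_\rho(S):=\{x: d_S(x)<\rho\}$ has a unique nearest point $\operatorname{proj}_S(x)$ in $S$, and this point depends continuously on $x$. We use two standard properties of such a set (see [19, Section 4] and [6]):

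$$
\langle\zeta,q-p\rangle\le\frac{\|\zeta\|}{2\rho}\|q-p\|^2\qquad\text{for all }p,q\in S\text{ and }\zeta\in N_S(p),\tag{2.2}
$$

and $d_S^2$ is differentiable on $U_\rho(S)$ with

$$
\tfrac12\nabla d_S^2(x)=x-\operatorname{proj}_S(x).\tag{2.3}
$$

Property (2.3) serves only to rewrite $(E_\lambda)$. Beyond these two facts, we need the Cauchy–Lipschitz theorem, Gronwall's lemma, and the almost everywhere differentiability of absolutely continuous mappings into $H$.

The sets $C(t)$ *move in an absolutely continuous way* if there is an absolutely continuous function $v:I\to\mathbb R$ with

$$
|d(x,C(t))-d(x,C(s))|\le|v(t)-v(s)|\qquad\text{for all }x\in H,\ s,t\in I.\tag{2.4}
$$

**Theorem 2.1** *Assume that the nonempty closed sets $C(t)$ are $\rho$-prox-regular and satisfy (2.4) with $v$ absolutely continuous. Let $a\in C(T_0)$.*

(a) *Suppose that $v$ is Lipschitzian with modulus $\gamma$, and let $0<\theta\le T-T_0$ satisfy $\gamma\theta<\rho$. For every $\lambda>0$, the equation $(E_\lambda)$ is well defined and has a unique solution $u_\lambda$ on $[T_0,T_0+\theta]$, and $\|\dot u_\lambda(t)\|\le\gamma$. If $\gamma\lambda<\rho$, the same holds on all of $I$.*

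*As $\lambda\downarrow0$, the mappings $u_\lambda$ converge uniformly on $I$ to the unique solution $u$ of $(E)$. One has $\|\dot u(t)\|\le\gamma$ almost everywhere and, for $\gamma\lambda<\rho$ and $t\in I$,*

$$
\|u_\lambda(t)-u(t)\|^2\le4\gamma^2\lambda\,(t-T_0)\,e^{2\gamma(t-T_0)/\rho}.\tag{2.5}
$$

*The same solution results from dividing $I$ into finitely many intervals of length at most $\theta$ and applying the procedure on each in turn.*

(b) *In the general case, the change of time $w(t):=\int_{T_0}^t|\dot v(r)|\,dr$ reduces $(E)$ to the situation of* (a). *The problem $(E)$ has a unique solution $u$ on $I$, and $\|\dot u(t)\|\le|\dot v(t)|$ almost everywhere.*

This contains [21, Theorem 2.1], where $\theta<\min\{\rho/(3\gamma),\,T-T_0\}$. The wider range of $\theta$ and the convergence on all of $I$ cost nothing extra, and we claim no priority for them. The order $\sqrt\lambda$ of the error is already implicit in [21, Lemma 3.4].

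## 3 Proof of the Theorem

We begin by extending (2.2) to points that need not lie in the set.

**Lemma 3.1** *Let $S$ be $\rho$-prox-regular, $p\in S$ and $\zeta\in N_S(p)$. Then for all $x,y\in H$*

$$
\langle\zeta,y-x\rangle\le\|\zeta\|\Big(d_S(y)+\|x-p\|+\frac{\|y-x\|^2}{2\rho}\Big).\tag{3.1}
$$

*Proof* We may assume $\|\zeta\|=1$. Let first $\rho<\infty$. Inequality (2.2) says that $\|q-p-\rho\zeta\|^2\ge\rho^2$ for all $q\in S$, that is, the open ball of radius $\rho$ centered at $p+\rho\zeta$ misses $S$. Hence

$$
\rho\le d_S(p+\rho\zeta)\le d_S(y)+\|x-p\|+\|y-x-\rho\zeta\|.
$$

The inequality $\alpha\le(\rho^2+\alpha^2)/(2\rho)$, valid for all real $\alpha$, bounds the last term:

$$
\|y-x-\rho\zeta\|\le\rho-\langle\zeta,y-x\rangle+\frac{\|y-x\|^2}{2\rho}.
$$

Together these give (3.1). If $\rho=\infty$, then (2.2), and hence (3.1), holds with every finite radius, and we let the radius tend to infinity. □

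In the next three lemmas, $v$ is Lipschitzian with modulus $\gamma$. By (2.4),

$$
d(y,C(t))\le\gamma|t-s|\qquad\text{whenever }y\in C(s),\tag{3.2}
$$

and $(t,x)\mapsto d(x,C(t))$ is Lipschitzian. The set $\Omega:=\{(t,x)\in I\times H: d(x,C(t))<\rho\}$ is therefore open in $I\times H$. On $\Omega$ put $P(t,x):=\operatorname{proj}_{C(t)}(x)$. By (2.3), the equation in $(E_\lambda)$ reads there

$$
\lambda\dot u_\lambda(t)=P(t,u_\lambda(t))-u_\lambda(t).\tag{3.3}
$$

**Lemma 3.2** *The mapping $P$ is continuous on $\Omega$ and locally Lipschitzian in $x$, locally uniformly in $t$.*

*Proof* Fix $0<r<\rho$. For $i=1,2$, let $d(x_i,C(t_i))<r$ and put $p_i:=P(t_i,x_i)$. Apply (3.1) to the normal $x_1-p_1$ to $C(t_1)$ at $p_1$, with $x=p_1$ and $y=p_2$. With (3.2), this gives

$$
\langle x_1-p_1,p_2-p_1\rangle\le r\gamma|t_1-t_2|+\frac r{2\rho}\|p_1-p_2\|^2.
$$

Exchanging the indices and adding, we get

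$$
(1-r/\rho)\|p_1-p_2\|^2\le\|x_1-x_2\|\,\|p_1-p_2\|+2r\gamma|t_1-t_2|.
$$

With $\kappa:=(1-r/\rho)^{-1}$, it follows that $\|p_1-p_2\|\le\kappa\|x_1-x_2\|+\sqrt{2\kappa r\gamma|t_1-t_2|}$. Since the open sets $\{(t,x):d(x,C(t))<r\}$, $r<\rho$, cover $\Omega$, the lemma follows. □

By the Cauchy–Lipschitz theorem, for each $\lambda>0$ the problem $(E_\lambda)$ has a unique maximal solution $u_\lambda$ with graph in $\Omega$. It is of class $C^1$, and its interval of definition $J_\lambda$ is either $I$ or $[T_0,\tau[$ with $T_0<\tau\le T$. On a subinterval $[T_0,t_1]$ of $J_\lambda$, no other solution can leave $\Omega$: at its first exit time it would still coincide with $u_\lambda$, by continuity. Uniqueness there is thus unconditional.

**Lemma 3.3** *For all $t\in J_\lambda$,*

$$
\lambda\|\dot u_\lambda(t)\|=d(u_\lambda(t),C(t))\le\gamma\min\{\lambda,\,t-T_0\}.\tag{3.4}
$$

*Moreover, $J_\lambda$ contains every $t\in I$ with $\gamma\min\{\lambda,t-T_0\}<\rho$.*

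*Proof* The equality follows from (3.3). The function $g(t):=d(u_\lambda(t),C(t))$ is locally Lipschitzian on $J_\lambda$. Fix $t\in J_\lambda$ with $t<T$, and let $p:=P(t,u_\lambda(t))$. By (3.3), as $h\downarrow0$,

$$
u_\lambda(t+h)-p=(1-h/\lambda)(u_\lambda(t)-p)+o(h).
$$

So, by (3.2),

$$
g(t+h)\le\|u_\lambda(t+h)-p\|+d(p,C(t+h))\le(1-h/\lambda)g(t)+\gamma h+o(h).
$$

Hence $\dot g\le\gamma-g/\lambda$ almost everywhere. Since $g(T_0)=0$, we obtain $g(t)\le\gamma\lambda(1-e^{-(t-T_0)/\lambda})$, which implies (3.4).

Suppose that $J_\lambda=[T_0,\tau[$. By (3.4), $u_\lambda$ is $\gamma$-Lipschitzian, so it has a limit $b$ at $\tau$, and $d(b,C(\tau))\le\gamma\min\{\lambda,\tau-T_0\}$. Maximality forces $(\tau,b)\notin\Omega$. Thus $\gamma\min\{\lambda,\tau-T_0\}\ge\rho$, which proves the last assertion. □

In particular, $J_\lambda\supset[T_0,T_0+\theta]$ for every $\lambda>0$, and $J_\lambda=I$ when $\gamma\lambda<\rho$. We now pass to the limit.

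**Lemma 3.4** *As $\lambda\downarrow0$, the mappings $u_\lambda$ converge uniformly on $I$ to a mapping $u$ satisfying (2.5), $u(T_0)=a$, and $u(t)\in C(t)$ for all $t\in I$. For all $s\le t$ in $I$ and $y\in C(s)$, one has, with $h:=\gamma(t-s)$,*

$$
\|u(t)-u(s)\|\le h,\qquad \|u(t)-y\|^2-\|u(s)-y\|^2\le2h^2+\frac h\rho\big(\|u(s)-y\|+h\big)^2.\tag{3.5}
$$

*Proof* Let $\gamma\lambda<\rho$, $t\in I$ and $p:=P(t,u_\lambda(t))$. By (3.3) and (3.4), the vector $-\dot u_\lambda(t)$ lies in $N_{C(t)}(p)$ and has norm at most $\gamma$, while $\|u_\lambda(t)-p\|\le\gamma\lambda$. Lemma 3.1 with $x=u_\lambda(t)$ gives, for every $y\in H$,

$$
2\langle\dot u_\lambda(t),u_\lambda(t)-y\rangle\le2\gamma\,d(y,C(t))+2\gamma^2\lambda+\frac\gamma\rho\|u_\lambda(t)-y\|^2.\tag{3.6}
$$

We use this inequality twice.

First take $y=u_\mu(t)$, where $\gamma\mu<\rho$, so that $d(y,C(t))\le\gamma\mu$. Exchanging $\lambda$ and $\mu$ and adding, we find

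$$
\frac d{dt}\|u_\lambda-u_\mu\|^2\le4\gamma^2(\lambda+\mu)+\frac{2\gamma}\rho\|u_\lambda-u_\mu\|^2.
$$

By Gronwall's lemma,

$$
\|u_\lambda(t)-u_\mu(t)\|^2\le4\gamma^2(\lambda+\mu)(t-T_0)\,e^{2\gamma(t-T_0)/\rho}.
$$

So $(u_\lambda)$ converges uniformly to a $\gamma$-Lipschitzian mapping $u$ with $u(T_0)=a$, and letting $\mu\downarrow0$ gives (2.5). Since $C(t)$ is closed, (3.4) yields $u(t)\in C(t)$.

Next fix $s\le t$ and $y\in C(s)$. For $r\in[s,t]$ we have $d(y,C(r))\le h$ and $\|u_\lambda(r)-y\|\le\|u_\lambda(s)-y\|+h$. The left side of (3.6) is the derivative of $\|u_\lambda(\cdot)-y\|^2$, so integration over $[s,t]$ gives

$$
\|u_\lambda(t)-y\|^2-\|u_\lambda(s)-y\|^2\le2h^2+2\gamma\lambda h+\frac h\rho\big(\|u_\lambda(s)-y\|+h\big)^2.
$$

Letting $\lambda\downarrow0$ completes the proof of (3.5). □

The last lemma recovers $(E)$ from (3.5). It does not require $v$ to be Lipschitzian, so it serves for both parts of the theorem.

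**Lemma 3.5** *Let $w:I\to\mathbb R$ be nondecreasing and absolutely continuous. Let $u:I\to H$ satisfy $u(T_0)=a$ and $u(t)\in C(t)$ for all $t$. Assume that (3.5) holds with $h:=w(t)-w(s)$ for all $s\le t$ in $I$ and $y\in C(s)$. Then $u$ is the unique solution of $(E)$, and $\|\dot u\|\le\dot w$ almost everywhere.*

*Proof* By the first inequality in (3.5), $u$ is absolutely continuous and $\|\dot u\|\le\dot w$ almost everywhere. Fix $s<T$ at which both $u$ and $w$ are differentiable; almost every $s$ qualifies. Dividing the second inequality by $t-s$ and letting $t\downarrow s$, we get

$$
\langle-\dot u(s),y-u(s)\rangle\le\frac{\dot w(s)}{2\rho}\|y-u(s)\|^2\qquad\text{for all }y\in C(s).
$$

By (2.1), $-\dot u(s)\in N_{C(s)}(u(s))$, so $u$ solves $(E)$.

If $\tilde u$ is another solution, two applications of (2.2) give

$$
\frac d{dt}\|u-\tilde u\|^2\le\frac{\|\dot u\|+\|\dot{\tilde u}\|}\rho\,\|u-\tilde u\|^2\qquad\text{almost everywhere.}
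$$

The coefficient is integrable and $u(T_0)=\tilde u(T_0)$, so $u=\tilde u$ by Gronwall's lemma. □

*Proof of Theorem 2.1* (a) The assertions on $(E_\lambda)$ follow from Lemma 3.3 and the paragraph preceding it. Those on the limit follow from Lemma 3.4 and from Lemma 3.5 with $w(t)=\gamma t$. Applying this result on a subinterval $[s,t]$ with initial point $u(s)$ yields the restriction of $u$, by uniqueness. This proves the assertion on subdivisions.

(b) The function $w(t)=\int_{T_0}^t|\dot v(r)|\,dr$ maps $I$ onto $[0,L]$, where $L:=w(T)$. By (2.4),

$$
|d(x,C(t))-d(x,C(s))|\le|w(t)-w(s)|\qquad\text{for all }x\in H,\ s,t\in I.
$$

The sets being closed, $w(s)=w(t)$ implies $C(s)=C(t)$. Hence $D(w(t)):=C(t)$ defines on $[0,L]$ a family of $\rho$-prox-regular sets that moves with Lipschitz modulus $1$.

Let $z:[0,L]\to H$ be the solution given by (a) for $D$, with $z(0)=a$. If $L=0$, just set $z(0):=a$. Put $u:=z\circ w$, so that $u(T_0)=a$ and $u(t)\in C(t)$. Inequalities (3.5) for $z$, written at the times $w(s)\le w(t)$, are exactly inequalities (3.5) for $u$ with $h=w(t)-w(s)$. By Lemma 3.5, $u$ is the unique solution of $(E)$, and $\|\dot u\|\le\dot w=|\dot v|$ almost everywhere. □
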